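\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tY}{\widetilde Y}
\allowdisplaybreaks
\title{Distribution-free and optimal two-stage testing\\ of multiple mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-stage procedures such as ScreenMin gain power by letting the data decide which potential mediators to test. Their finite sample guarantees rest on independence assumptions on the $p$-values. Without these, the familywise error rate (FWER) can tend to one even when every $p$-value is exact. We show that the assumptions can be removed at no asymptotic cost. For each association to be tested, we omit a small fraction of the observations in such a way that, under the null hypothesis, the remainder acts as an independent screening study. The test itself uses all observations. The resulting procedure controls FWER in finite samples for every screening rule and every distribution of i.i.d.\ observations with a discrete exposure. For weak effects and nearly independent mediators, it recovers the adaptive ScreenMin threshold. With a rank-based screening rule, it attains the minimax sample size of the Gaussian linear mediation model, including the constant, under arbitrary correlation between the mediators.
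\end{abstract}

\section{Introduction}

In genomics and neuroscience, the effect of an exposure $X$ on an outcome $Y$ may be transmitted by any of a large number of measured variables $M_1,\ldots,M_m$. Exploratory studies commonly examine these variables one at a time (Sampson et al., 2018), which leads to the union hypotheses
\[
H_i=H_{i1}\cup H_{i2},\qquad H_{i1}: M_i\Perp X,\qquad H_{i2}: M_i\Perp Y\mid X .
\]
The task is to reject false $H_i$ while bounding the familywise error rate (FWER) by $\alpha$.

Let $p_{ij}$ be a $p$-value for $H_{ij}$, and let $\underline p_i$ and $\overline p_i$ be the smaller and the larger of $p_{i1}$ and $p_{i2}$. Rejecting when $\overline p_i\le\alpha/m$ is always valid, but it wastes power when most associations are absent. The ScreenMin procedure (Djordjilovi\'c et al., 2019) reduces the multiplicity by screening on $\underline p_i$. Djordjilovi\'c, Hemerik and Thoresen (2019) studied the choice of its threshold and recommended the following version, which is a case of the AdaFilter procedure of Wang et al.\ (2022).

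\begin{procedure}[Adaptive ScreenMin]\label{sm}
Put $S(c)=\{i:\underline p_i<c\}$, and let $\gamma$ be the largest $c\in(0,\alpha]$ with $c\,|S(c)|\le\alpha$. Reject $H_i$ if $\overline p_i<\gamma$.
\end{procedure}

Procedure~\ref{sm} controls FWER when all entries of the $m\times2$ matrix of $p$-values are independent. Independence within columns fails when the mediators are correlated, and Djordjilovi\'c, Hemerik and Thoresen left its relaxation as an open question. Independence between columns is argued from correctly specified mediator and outcome models. It is also in doubt, because both columns are computed from the same subjects. We show in Example~1 that without it Procedure~\ref{sm} can make about $m^{1/2}$ false rejections, although each $p$-value comes from an exact permutation test. Screening and testing on disjoint sets of subjects avoids both assumptions, but then the two stages have to share the sample.

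In this work, we remove both assumptions without dividing the sample. The main tool is a subsampling step that we call \emph{erasure}. It discards a few observations so as to cancel one chosen association, and leaves the retained observations intact. Screening is done after erasing the association under test, and testing is done on the complete data. We prove three results.

\begin{enumerate}
\item For any screening rule, FWER is controlled in finite samples. We assume only that the $n$ observations are i.i.d.\ and that $X$ takes finitely many values (Theorem~\ref{valid}).
\item For weak effects, it suffices to omit any vanishing fraction of the observations that is large compared with $(\log m/n)^{1/2}$. With nearly independent mediators and a mild growth condition on $m$, the procedure rejects at the threshold $\{1-o(1)\}\gamma$ (Theorem~\ref{same}).
\item Consider the Gaussian linear model with at most $s_1$ false hypotheses in the first column and $s_2$ in the second. The procedure detects a mediator with weak standardized effects $a$ and $b$ once $n$ exceeds
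\begin{equation}\label{nstar}
2\max\left\{\frac{\log s_2}{a^2},\ \frac{\log s_1}{b^2},\ \frac{\log m}{a^2+b^2}\right\}
\end{equation}
by any fixed factor greater than one. In the minimax sense no procedure does better, even one that needs to be valid only for Gaussian data with independent mediator errors (Theorem~\ref{opt}).
\end{enumerate}

Earlier guarantees for screening union hypotheses retain at least one of the two independence assumptions. Bogomolov and Heller (2018) and Sampson et al.\ (2018) allow dependence within columns but need independent columns. The e-Filter procedure (arXiv:2511.04130) allows dependent columns, but its finite sample theory needs independence within them. Tran (2026) sharpens AdaFilter under full independence. The empirical Bayes methods of Dai et al.\ (2022) and Liu and Lin (2026) are asymptotic and take $p_{i1}$ and $p_{i2}$ to be independent. Outside mediation, data-driven screening and weighting have relied on sample splitting (Rubin et al., 2006), or on $p$-values that remain valid given the screening statistics (Bourgon et al., 2010; Ignatiadis and Huber, 2021; Yu and Guo, 2026).

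The closest idea to ours is the co-sufficient weighting of Sengupta and Janson (2026), which is related to conditional calibration (Fithian and Lei, 2022). In the Gaussian linear model, they compute the weight of each hypothesis from a response resampled given the sufficient statistic under that hypothesis. Such weights sum to at most one in expectation over the true hypotheses, which is enough for error control (see also Ignatiadis et al., 2024). We use the same accounting. Without a model, however, the data cannot be regenerated, because the law of the remaining variables given the tested ones is unknown. Erasure overcomes this by selecting among the actual observations. Resampling to imitate a shifted distribution appears in Thams et al.\ (2023), where the resample is used for testing and is in general much smaller than the original sample.

\section{Notation and setup}\label{setup}

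The data set $D$ consists of $n$ independent copies of $(X,M_1,\ldots,M_m,Y)$ with an unknown distribution $P$. The exposure takes finitely many real values. Some such restriction is necessary, since conditional independence given a continuous variable admits no nontrivial distribution-free test (Shah and Peters, 2020). The mediators and the outcome are unrestricted. We write $I_0$ for the set of $i$ such that $H_i$ is true.

Before seeing the data, we choose real scores $\tM_i=g_i(M_i)$ and $\tY=h(Y)$ that take finitely many values, for instance by rounding. For each pair $(i,j)$, we give every observation the \emph{label}
\[
\Lambda=(U,W,Z)=\begin{cases}(\tM_i,\,X,\,0)&\text{if } j=1,\\ (\tM_i,\,\tY,\,X)&\text{if } j=2.\end{cases}
\]
In both cases $H_{ij}$ implies $U\Perp W\mid Z$. Observations with a common value of $Z$ form a \emph{stratum}. Let $u_k$ and $w_k$ be the values of $U$ and $W$ in observation $k$, each centred at its stratum mean, and put
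\[
T_{ij}=\frac{\sum_k u_kw_k}{\sqrt n\,s_us_w},\qquad s_u^2=\frac1n\sum_ku_k^2,\qquad s_w^2=\frac1n\sum_kw_k^2,
\]
with $T_{ij}=0$ if $s_us_w=0$. From now on $p_{ij}$ is the permutation $p$-value, that is, the proportion of permutations of $U$ within strata that give a value of $|T_{ij}|$ at least as large as the observed one. We write $T_{ij}(D')$ and $p_{ij}(D')$ when these are computed from another data set $D'$.

Fix an integer $n'\le n$. A \emph{screening rule} is a measurable map that assigns to each data set $D'$ of size $n'$ weights $\omega_1(D'),\ldots,\omega_m(D')$ with
\[
\omega_i(D')\ge\omega_0,\qquad \sum_{i=1}^m\omega_i(D')\le1 .
\]
Here $\omega_0\ge0$ is a known constant, the \emph{floor}. The rule may use the unrounded data in any way. For example, Bonferroni testing within a selected set $S$ corresponds to $\omega_i=I[i\in S]/|S|$.

\section{Finite sample FWER}

We first show that exact $p$-values do not make screening safe.

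\paragraph{Example 1.} Let $X,Y,\varepsilon_1,\ldots,\varepsilon_m$ be independent random signs, and let $M_i=\varepsilon_iI[X=Y]$. The vector of mediators is independent of $X$, so every $H_i$ is true. Take the variables themselves as scores. Since $XM_i=YM_i$, the statistics $T_{i1}$ and $T_{i2}$ nearly coincide, and screening on one of them selects on the other. Suppose that $m\to\infty$ and $\log m=o(n)$. For every $\epsilon>0$, Procedure~\ref{sm} then rejects at least $m^{1/2-\epsilon}$ true hypotheses with probability tending to one. The details are in Section~\ref{aex}. \qed

\medskip
We would like to screen on data that carry no information about the test. Permuting $M_i$ does not achieve this in a useful way, since it also destroys the relation of $M_i$ to all other variables. We instead use the permuted data only as a list of requests, and fill the requests with real observations.

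\begin{procedure}[Erasure of the association $(i,j)$]\label{erase}\leavevmode
\begin{enumerate}
\item Permute $U_1,\ldots,U_n$ uniformly at random within strata, obtaining labels $\Lambda_k^*=(U_k^*,W_k,Z_k)$.
\item Draw $n'$ of these labels at random without replacement. Call them the target labels $\Lambda^\circ_1,\ldots,\Lambda^\circ_{n'}$.
\item For $r=1,\ldots,n'$, choose at random one of the unused observations of $D$ whose actual label is $\Lambda_r^\circ$. If none is left, the erasure fails.
\end{enumerate}
If the erasure succeeds, the chosen observations form the data set $D_{ij}$.
\end{procedure}

\paragraph{Example 2.} Let $X$ and $M_i$ be binary and $n=1000$. Suppose their table has $280$ observations in each diagonal cell and $220$ in each of the other two, so that $T_{i1}\approx3.8$. With $n'=800$, about $200$ observations are requested from each cell. The erasure therefore omits about $80$ from each large cell and about $20$ from each small one. We screen on $800$ subjects and test on $1000$. A sample split with the same screening size would test on $200$, where the same correlation gives a statistic of $1.7$. \qed

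\begin{lemma}\label{key}
Suppose that $H_{ij}$ is true. On an extension of the probability space there is a data set $D^\circ$ such that
\begin{itemize}
\item[(a)] $D^\circ$ consists of $n'$ independent observations from $P$;
\item[(b)] $\Pr(p_{ij}\le t\mid D^\circ)\le t$ for all $t\ge0$;
\item[(c)] $D_{ij}=D^\circ$ whenever the erasure succeeds.
\end{itemize}
\end{lemma}

The proof is in Section~\ref{akey}. Part (b) lets us treat the weight of $H_i$ as fixed. Part (a) lets us add up the weights, even though each is computed from a different subsample.

\begin{procedure}[ScreenErase]\label{se}
For each $(i,j)$, run Procedure~\ref{erase}. Put $\omega_{ij}=\omega_i(D_{ij})$ if the erasure succeeds, and $\omega_{ij}=\omega_0$ if it fails. Reject $H_i$ if $p_i^*\le\alpha$, where
\[
p_i^*=\max\left\{\frac{p_{i1}}{\omega_{i1}},\ \frac{p_{i2}}{\omega_{i2}}\right\},
\]
the $p$-values are computed from the complete data, and a ratio with denominator zero is infinite.
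\end{procedure}

Only rows with $\overline p_i\le\alpha$ can be rejected, so only these need erasures. A very strong association makes its own erasure fail. The floor covers this case, because the $j$th ratio is at most $\alpha$ whenever $p_{ij}\le\alpha\omega_0$. Put $h_m=\sum_{k=1}^m1/k$.

\begin{theorem}\label{valid}
For every $P$, every $m$, every $n'\le n$ and every screening rule,
\begin{equation}\label{compound}
\sum_{i\in I_0}\Pr(p_i^*\le t)\le t\qquad\text{for all }t>0 .
\end{equation}
In particular, the number $V$ of true hypotheses rejected by ScreenErase satisfies $\Pr(V\ge1)\le\E V\le\alpha$. Moreover, the step-up procedure that compares the ordered $p_i^*$ with $k\alpha/h_m$, $k=1,\ldots,m$, has false discovery rate at most $\alpha$.
\end{theorem}

See Section~\ref{avalid} for the proof. No condition on $n'$ is needed, since a poor choice can only reduce power.

\section{Adaptive threshold after erasure}\label{adaptive}

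We now ask how much erasure changes the information used for screening. Let $n\to\infty$ and $m\to\infty$, and put
\[
L=\log m,\qquad \rho=(L/n)^{1/2},\qquad \delta=1-n'/n .
\]
In this section and the next we assume that
\begin{equation}\label{rates}
\delta\to0,\qquad \rho/\delta\to0 .
\end{equation}
Such a $\delta$ exists whenever $\log m=o(n)$. We use the following conditions, with constants $\kappa>0$ and $A$. They concern power only.

\begin{itemize}
\item[(C1)] Each of $X$, $\tM_i$ and $\tY$ ranges over a fixed finite set with at least two elements, the same for all $i$ and $n$. Every combination of values of $(X,\tM_i,\tY)$ has probability at least $\kappa$.
\item[(C2)] For all $i$ and $l$, the law of $(\tM_i,\tM_l,X,\tY)$ is within total variation distance $A\rho$ of the product of the laws of $(\tM_i,\tM_l)$ and $(X,\tY)$.
\item[(C3)] For $i\ne l$, the law of $(\tM_i,\tM_l)$ is within total variation distance $A\rho$ of the product of its marginals.
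\end{itemize}

Condition (C2) makes the test statistics $O(\sqrt{\log m})$, which is the range in which the multiplicity correction decides the outcome. It restricts neither the dependence among the mediators nor that between $X$ and $Y$. Condition (C3) is a weak form of independence between rows.

\begin{proposition}\label{stable}
Assume (C1) and (C2). There is a constant $C$ such that, with $\eta=C(L\sqrt\delta+1/m)$, the following holds with probability $1-O(1/m)$. All $2m$ erasures succeed, and
\begin{equation}\label{close}
e^{-\eta}\le\frac{p_{lj'}(D_{ij})}{p_{lj'}(D)}\le e^{\eta}
\end{equation}
for all $i$ and $l$ and all $j'\ne j$. If (C3) also holds, then \eqref{close} extends to $j'=j$ and $l\ne i$.
\end{proposition}

The proof is in Section~\ref{astable}. Thus erasing one entry of the $p$-value matrix leaves the whole opposite column almost unchanged, however the mediators depend on each other. Under (C3) it leaves every other entry almost unchanged.

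We can now repair Procedure~\ref{sm}. For $\lambda\in(0,1)$, which may depend on $n$, consider the screening rule
\begin{equation}\label{smrule}
\omega_i=(1-\lambda)\,\frac{\gamma}{\alpha}\,I[i\in S(\gamma)]+\frac\lambda m,\qquad \omega_0=\frac\lambda m ,
\end{equation}
where $\gamma$ and $S(\gamma)$ are computed from the data set supplied to the rule. The weights sum to at most one because $\gamma|S(\gamma)|\le\alpha$.

\begin{theorem}\label{same}
Assume (C1)--(C3), and let $\gamma$ be the threshold of Procedure~\ref{sm} on the complete data. With probability $1-O(1/m)$, ScreenErase with the rule \eqref{smrule} rejects every $H_i$ for which
\[
\overline p_i<(1-\lambda)e^{-2\eta}\gamma .
\]
If $\lambda\to0$ and $\delta L^2\to0$, the right-hand side is $\{1-o(1)\}\gamma$. Such a $\delta$ is compatible with \eqref{rates} whenever $(\log m)^5=o(n)$.
\end{theorem}

See Section~\ref{asame} for the proof. Under these conditions ScreenErase recovers the adaptive threshold. When they fail, as in Example~1, it still controls FWER by Theorem~\ref{valid}.

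\section{Optimal sample size}

A procedure designed for a parametric model might still be much more powerful than any distribution-free one. We show that, to first order, this does not happen in the Gaussian linear model
\begin{equation}\label{model}
Y=\theta X+\xi,\qquad M_i=a_iX+b_i\xi+e_i,\quad i=1,\ldots,m .
\end{equation}
Here $X$ is a random sign, $\xi\sim N(0,1)$ and $(e_1,\ldots,e_m)\sim N(0,\Sigma)$. These three are independent, and $\Sigma$ is a correlation matrix. The mediators and the outcome are jointly normal given $X$, so the usual linear mediator and outcome models are both correct. The hypothesis $H_{i1}$ states that $a_i=0$, and $H_{i2}$ that $b_i=0$.

Fix $\sigma_1,\sigma_2\in[0,1]$, $x,y>0$ and $A\ge\max(\sqrt{2x},\sqrt{2y})$. Let $\mathcal P$ be the class of models \eqref{model} with arbitrary $\Sigma$, with $|\theta|\le A$ and all $|a_l|,|b_l|\le A\rho$, and with
\[
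\#\{l:a_l\ne0\}\le m^{\sigma_1},\qquad \#\{l:b_l\ne0\}\le m^{\sigma_2}.
\]
The \emph{worst-case power} of a procedure is the infimum of the probability of rejecting $H_i$, over all $P\in\mathcal P$ and all $i$ such that
\[
na_i^2\ge2x\log m,\qquad nb_i^2\ge2y\log m .
\]

As scores we take $\tM_i=g(M_i)$ and $\tY=g(Y)$, where $g$ rounds to the nearest point of $\{k/K:|k|\le K^2\}$ for a positive integer $K$. For screening we use the ranks $R_{ij}=\#\{l:p_{lj}\le p_{ij}\}$ and put
\begin{equation}\label{rankrule}
\omega_i=\frac1{2h_m}\left(\frac1{R_{i1}}+\frac1{R_{i2}}\right),\qquad\omega_0=\frac1{mh_m}.
\end{equation}
The $k$th smallest rank in a column is at least $k$, so the weights sum to at most one. The rule involves neither the sparsity nor the effect sizes.

\begin{theorem}\label{opt}
Consider the inequalities
\begin{equation}\label{region}
x>\sigma_2,\qquad y>\sigma_1,\qquad x+y>1 .
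\end{equation}
\begin{itemize}
\item[(a)] If all three hold, then for every sufficiently large fixed $K$, ScreenErase with the rule \eqref{rankrule} has worst-case power tending to one.
\item[(b)] If any of them is strictly reversed, then every procedure with FWER at most $\alpha$ has worst-case power at most $\alpha+o(1)$. This holds even if the procedure uses the unrounded data, knows $x,y,\sigma_1,\sigma_2$, and controls FWER only for the members of $\mathcal P$ with $\theta=0$ and $\Sigma=I$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{aopt}. With $s_j=m^{\sigma_j}$, the inequalities \eqref{region} say that $n$ exceeds \eqref{nstar}. Each has a simple meaning. The exposure effect must overcome the multiplicity of the variables related to the outcome. The outcome effect must overcome the multiplicity of the variables related to the exposure. Only the two effects together have to overcome all $m$ candidates. The Bonferroni procedure based on $\overline p_i$ needs both $x\ge1$ and $y\ge1$. For equal effects and $s_1,s_2\le m^{1/2}$, ScreenErase therefore halves the required sample size, and its error guarantee is equally general.

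\section{Discussion}

We have shown that the power gained by screening potential mediators does not depend on independence assumptions or on a correct model. It can be obtained with exact, distribution-free error control, and to first order it is as large as in the Gaussian model.

Lemma~\ref{key} uses only that the null hypothesis implies $U\Perp W\mid Z$ for a label with finitely many values. Theorem~\ref{valid} therefore holds for any permutation statistic of the labels, and discrete confounders can be included in $Z$. It also applies to other families of conditional independence hypotheses, with weights learned by an arbitrary algorithm.

ScreenErase is randomized, but the randomness can be averaged out. Let $\phi_i$ be the conditional probability, given $D$, that $H_i$ is rejected. By \eqref{compound} and Markov's inequality, rejecting when $\phi_i\ge1-\lambda$ has FWER at most $\alpha/(1-\lambda)$. For fixed $\lambda$, any rejection probability that tends to one still does so.

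The results have limits. The procedure needs individual-level data. The power statements are asymptotic and concern weak effects, and we have not studied the choice of $n'$ and $K$ in small samples, where erasures will fail more often. The hypotheses refer to the sampled distribution, so the weighted analysis of a case-control study is not covered. Finally, we have treated each mediator marginally. Conditioning on the other mediators in $H_{i2}$ requires further assumptions.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika} 105, 505--516.

Bourgon, R., Gentleman, R. and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. \emph{Proc. Natl. Acad. Sci. USA} 107, 9546--9551.

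Dai, J. Y., Stanford, J. L. and LeBlanc, M. (2022). A multiple-testing procedure for high-dimensional mediation hypotheses. \emph{J. Amer. Statist. Assoc.} 117, 198--213.

Djordjilovi\'c, V., Hemerik, J. and Thoresen, M. (2019). Optimal two-stage testing of multiple mediators. arXiv:1911.00862. Revised as arXiv:2007.02844.

Djordjilovi\'c, V., Page, C. M., Gran, J. M., N{\o}st, T. H., Sandanger, T. M., Veier{\o}d, M. B. and Thoresen, M. (2019). Global test for high-dimensional mediation: testing groups of potential mediators. \emph{Stat. Med.} 38, 3346--3360.

Feller, W. (1943). Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.} 54, 361--372.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 506--523.

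Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 720--751.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024). E-values as unnormalized weights in multiple testing. \emph{Biometrika} 111, 417--439.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.

Rubin, D., Dudoit, S. and van der Laan, M. (2006). A method to increase the power of multiple testing procedures through sample splitting. \emph{Stat. Appl. Genet. Mol. Biol.} 5, Article 19.

Sampson, J. N., Boca, S. M., Moore, S. C. and Heller, R. (2018). FWER and FDR control when testing multiple mediators. \emph{Bioinformatics} 34, 2418--2424.

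Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Thams, N., Saengkyongam, S., Pfister, N. and Peters, J. (2023). Statistical testing under distributional shifts. \emph{J. R. Stat. Soc. B} 85, 597--663.

Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.

Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.} 50, 1890--1909.

Yu, L. and Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
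\par\endgroup

\appendix
\section{Technical details}

\subsection{Proof of Lemma \ref{key}}\label{akey}

Let $\mathcal G$ be the $\sigma$-field generated by $(W_k,Z_k)_{k\le n}$ and by the multiset of values of $U$ in each stratum. Since $U\Perp W\mid Z$, the vector $(U_1,\ldots,U_n)$ is, given $\mathcal G$, a uniformly random arrangement of these multisets within the strata. Hence $\Pr(p_{ij}\le t\mid\mathcal G)\le t$.

Given $D$, the vector $(U_1^*,\ldots,U_n^*)$ is also such a uniformly random arrangement. This has two consequences. First, $(\Lambda_k^*)_{k\le n}$ has the same distribution as $(\Lambda_k)_{k\le n}$, so the target labels $\Lambda^\circ=(\Lambda_1^\circ,\ldots,\Lambda^\circ_{n'})$ are independent copies of $\Lambda$. Second, $\Lambda^\circ$ is independent of $D$ given $\mathcal G$, so
\begin{equation}\label{condvalid}
\Pr(p_{ij}\le t\mid\mathcal G,\Lambda^\circ)\le t .
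\end{equation}

For each label $c$ of positive probability, list the observations with label $c$ in random order. Continue the list with infinitely many new independent draws from $P(\cdot\mid\Lambda=c)$. Let the $r$th element of $D^\circ$ be the first unused entry of the list for $\Lambda_r^\circ$. Step 3 of Procedure~\ref{erase} amounts to reading the same lists and failing when a new draw is reached. This gives (c).

Now condition on $\Lambda_1,\ldots,\Lambda_n$ and $\Lambda^\circ$. The target labels depend on the data only through the actual labels. The lists are therefore conditionally independent, and the list for $c$ is an i.i.d.\ sequence from $P(\cdot\mid\Lambda=c)$. The positions that are read are fixed by the conditioning, and none is read twice. So the conditional distribution of $D^\circ$ is
\[
\bigotimes_{r=1}^{n'}P(\cdot\mid\Lambda=\Lambda^\circ_r).
\]
Averaging over $\Lambda^\circ$ gives (a). This conditional distribution depends only on $\Lambda^\circ$, while $p_{ij}$ and $\mathcal G$ are determined by $\Lambda_1,\ldots,\Lambda_n$. Hence $D^\circ$ is independent of $p_{ij}$ given $(\mathcal G,\Lambda^\circ)$, and (b) follows from \eqref{condvalid}. \qed

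\subsection{Proof of Theorem \ref{valid}}\label{avalid}

Let $\bar\omega_i$ be the expectation of $\omega_i$ on $n'$ independent observations from $P$. Then $\sum_i\bar\omega_i\le1$. For $i\in I_0$, choose $j$ such that $H_{ij}$ is true, and take $D^\circ$ from Lemma~\ref{key}. By part (c) and the definition of the floor, $\omega_{ij}\le\omega_i(D^\circ)$ whether or not the erasure succeeds. Parts (b) and (a) then give
\[
\Pr(p_i^*\le t)\le\Pr\{p_{ij}\le t\,\omega_i(D^\circ)\}\le t\,\E\,\omega_i(D^\circ)=t\,\bar\omega_i .
\]
Summing over $I_0$ proves \eqref{compound}, and $t=\alpha$ gives the bound on $\E V$.

For the last claim we follow Benjamini and Yekutieli (2001). Put $c_k=1/k-1/(k+1)$ for $k<m$ and $c_m=1/m$. If the step-up procedure makes $R\ge1$ rejections, each rejected $i$ has $p_i^*\le R\alpha/h_m$. For such $i$ we have $1/R\le\sum_kc_kI[p_i^*\le k\alpha/h_m]$. By \eqref{compound}, the false discovery rate is at most $\sum_kc_kk\alpha/h_m=\alpha$. \qed

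\subsection{Tails of the permutation distribution}

In the remaining proofs $n$ is large, $m\to\infty$ and $\rho\to0$. All constants are uniform in $i$, $l$ and $P$. We write $\bar\Phi$ for the standard normal upper tail, and note that $|(\log\bar\Phi)'(t)|\le1+t$ for $t\ge0$. We use two classical results.

\emph{Hoeffding's inequality} (Hoeffding, 1963, Theorems 2 and 4). Consider a sum of $s$ uniformly bounded terms that are independent, or are drawn without replacement from a finite population. For every $B$ there is a $C$ such that the sum is within $C\sqrt{sL}$ of its mean with probability at least $1-2m^{-B}$.

\emph{Cram\'er's theorem} (Feller, 1943, Theorem 1). There are absolute constants $c,C>0$ with the following property. Let $\zeta$ be a sum of independent centred terms, each at most $\beta\le c$ in absolute value, with total variance one. Then
\[
\left|\log\frac{\Pr(|\zeta|\ge t)}{2\bar\Phi(t)}\right|\le C\beta(1+t^3)\qquad\text{for }0\le t\le c/\beta .
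\]

\begin{lemma}\label{tail}
Consider between $n/2$ and $n$ labels with values in a fixed finite set, with statistic $T$ and permutation $p$-value $p$. Suppose that $s_u$ and $s_w$ are bounded away from zero, that the variance of $U$ in each stratum is $s_u^2+O(\rho)$, and that $|T|\le C_0\sqrt L$. Then
\[
\log p=\log\{2\bar\Phi(|T|)\}+O(L\sqrt\rho+1/m).
\]
\end{lemma}

\begin{proof}
The sample size affects only the constants, so we take it to be $n$. The labels are fixed throughout. In the spirit of H\'ajek (1961), we couple a random permutation with sampling with replacement. Let $B=C_0^2+1$.

Draw $u_1^\circ,\ldots,u_n^\circ$ independently, each uniformly from the values $u_k$ in its own stratum. By Hoeffding's inequality, with probability $1-O(m^{-B})$ the number of times each value is drawn in each stratum differs from its actual count by $O(\sqrt{nL})$. By a fixed rule depending only on these counts, decide how many entries $d_z(v,v')$ in stratum $z$ to change from $v$ to $v'$ so that the actual counts are restored. On the event above we can take $d_z(v,v')=O(\sqrt{nL})$. Choose the entries to be changed uniformly at random, and call the result $u^*$.

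Given the counts, the law of $(u^\circ,u^*)$ is invariant under permutations of positions within strata. Thus $u^*$ is a uniformly permuted copy of $u$. Also, the positions changed from $v$ to $v'$ in stratum $z$ form a simple random sample of size $d_z(v,v')$ from that stratum. The $w_k$ sum to zero in each stratum, so by Hoeffding's inequality their sum over this sample is $O\{(nL)^{1/4}L^{1/2}\}$ with probability $1-O(m^{-B})$.

Let $T^*$ and $T^\circ$ be obtained from $T$ by putting $u^*$ and $u^\circ$ in the numerator. We have shown that $|T^*-T^\circ|\le\epsilon=C(\rho L)^{1/2}$ with probability $1-O(m^{-B})$. Therefore
\begin{equation}\label{sandwich}
\Pr(|T^\circ|\ge|T|+\epsilon)-O(m^{-B})\le p\le\Pr(|T^\circ|\ge|T|-\epsilon)+O(m^{-B}).
\end{equation}

The variable $T^\circ$ is a sum of independent centred terms of size $O(n^{-1/2})$, and its variance is $1+O(\rho)$. By Cram\'er's theorem,
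\[
\log\Pr(|T^\circ|\ge t)=\log\{2\bar\Phi(t)\}+O(\rho L)\qquad\text{for }0\le t\le(C_0+1)\sqrt L .
\]
Moving $t$ by $\epsilon$ changes $\log\bar\Phi(t)$ by $O(\epsilon\sqrt L)=O(L\sqrt\rho)$. So both probabilities in \eqref{sandwich} equal $2\bar\Phi(|T|)\exp\{O(L\sqrt\rho)\}$. This is at least $m^{-C_0^2}$ for large $n$, so the terms $O(m^{-B})$ contribute a relative error $O(1/m)$.
\end{proof}

\subsection{Proof of Proposition \ref{stable}}\label{astable}

We apply Hoeffding's inequality $O(m^2)$ times with $B=3$. All the resulting bounds hold together with probability $1-O(1/m)$, and we work on that event. For indices $i$ and $l$, let $P^0$ be the product law in (C2), with expectation $\E^0$. The average of a function $\varphi$ over a data set $D'$ is denoted by $\bar\varphi(D')$.

\emph{Step 1: linearization.} Let $\mu_l$, $\chi$ and $\upsilon$ be $\tM_l-\E\tM_l$, $X-\E X$ and $\tY-\E(\tY\mid X)$, each divided by its standard deviation. Put
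\[
\psi_{l1}=\mu_l\chi,\qquad\psi_{l2}=\mu_l\upsilon .
\]
These functions are bounded by (C1), and they have mean zero under $P^0$.

Call a data set $D'$ of size between $n/2$ and $n$ \emph{regular} if, for every $l$, the relative frequencies of $(X,\tM_l,\tY)$ are within $O(\rho)$ of their probabilities under $P^0$. In a regular data set, the stratum means and variances are within $O(\rho)$ of their values under $P^0$. Centring at those values instead of the sample means changes the sample covariance by a bounded number of products of two $O(\rho)$ terms. Hence
\begin{equation}\label{linear}
T_{lj}(D')=|D'|^{1/2}\{\bar\psi_{lj}(D')+O(\rho^2)\},\qquad\bar\psi_{lj}(D')=O(\rho).
\end{equation}
In particular $T_{lj}(D')=O(\sqrt L)$, and Lemma~\ref{tail} applies.

By Hoeffding's inequality and (C2), the relative frequencies of each $(\tM_i,\tM_l,X,\tY)$ in $D$ are within $O(\rho)$ of $P^0$. So $D$ is regular.

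\emph{Step 2: the erasures succeed.} Fix $(i,j)$. Let $N_c$, $N_c^*$ and $N_c^\circ$ count the label $c$ among the actual, the permuted and the target labels. Under $P^0$ we have $U\Perp W\mid Z$, and every label has probability at least $\kappa^2$. By Step 1, $N_c=nP^0(c)+O(n\rho)$.

Given $D$, the count $N^*_c$ for $c=(u,w,z)$ is hypergeometric. Its mean is $N_{u+z}N_{+wz}/N_{++z}=nP^0(c)+O(n\rho)$, where $+$ denotes summation over an index. Also, $N_c^*-N_c^\circ$ counts $c$ in a simple random sample of $n\delta$ permuted labels. Two applications of Hoeffding's inequality give
\begin{equation}\label{counts}
N_c^*-N_c=O(n\rho),\qquad N_c^\circ=(1-\delta)N_c^*+O(n\rho\sqrt\delta).
\end{equation}
Therefore $N_c-N_c^\circ=n\delta P^0(c)+O(n\rho)$. This is positive by \eqref{rates}, so the erasure succeeds.

\emph{Step 3: the change in an average.} Let $\varphi$ be one of the $\psi_{lj'}$, or the indicator of a value of $(X,\tM_l,\tY)$. Let $\bar\varphi_c$ be its average over the observations of $D$ with label $c$. Given $D$ and the target labels, the omitted observations with label $c$ are a simple random sample of size $N_c-N_c^\circ\le n\delta$. By Hoeffding's inequality, the sum of $\varphi$ over $D_{ij}$ equals $\sum_cN_c^\circ\bar\varphi_c+O(n\rho\sqrt\delta)$. Dividing by $n'$ and using \eqref{counts}, we obtain
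\begin{equation}\label{change}
\bar\varphi(D_{ij})-\bar\varphi(D)=\frac1n\sum_c(N_c^*-N_c)\bar\varphi_c+O(\rho\sqrt\delta).
\end{equation}
The right-hand side is $O(\rho)$. Taking indicators for $\varphi$ shows that $D_{ij}$ is regular.

\emph{Step 4: cancellation.} The permutation preserves the number of labels with each value of $(U,Z)$. Hence $\sum_c(N_c^*-N_c)f(c)=0$ whenever $f(c)$ depends only on $(u,z)$. By Step 1, $\bar\varphi_c=\E^0(\varphi\mid\Lambda=c)+O(\rho)$. Consequently, the first term on the right of \eqref{change} is $O(\rho^2)$ whenever $\E^0(\varphi\mid\Lambda)$ is within $O(\rho)$ of a function of $(U,Z)$. We check this in each case.
\begin{itemize}
\item If $j=1$ and $j'=2$, then $\E^0(\psi_{l2}\mid\tM_i,X)=\E(\mu_l\mid\tM_i)\,\E(\upsilon\mid X)=0$.
\item If $j=2$ and $j'=1$, then $\E^0(\psi_{l1}\mid\tM_i,\tY,X)=\E(\mu_l\mid\tM_i)\,\chi$. This is a function of $(U,Z)=(\tM_i,X)$.
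\item If $j'=j$ and $l\ne i$, the conditional expectation is $\E(\mu_l\mid\tM_i)$ times $\chi$ or $\upsilon$. This is $O(\rho)$ under (C3).
\end{itemize}
Since $\rho\le\delta\le1$, in all three cases $\bar\psi_{lj'}(D_{ij})-\bar\psi_{lj'}(D)=O(\rho\sqrt\delta)$. By \eqref{linear},
\[
T_{lj'}(D_{ij})-T_{lj'}(D)=O\{\sqrt n\,(\rho\sqrt\delta+\delta\rho+\rho^2)\}=O(\sqrt{\delta L}).
\]
Both statistics are $O(\sqrt L)$, so the corresponding values of $\log\bar\Phi(|T|)$ differ by $O(L\sqrt\delta)$. Applying Lemma~\ref{tail} to $D$ and to $D_{ij}$ gives \eqref{close}. \qed

\subsection{Proof of Theorem \ref{same}}\label{asame}

Work on the event of Proposition~\ref{stable}. Suppose that $\overline p_i<(1-\lambda)e^{-2\eta}\gamma$, and fix $j$. A prime marks quantities computed from $D_{ij}$.

By \eqref{close}, every $l\ne i$ in $S'(e^{-\eta}\gamma)$ belongs to $S(\gamma)$. The index $i$ belongs to $S(\gamma)$ by assumption. Hence
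\[
e^{-\eta}\gamma\,|S'(e^{-\eta}\gamma)|\le\gamma|S(\gamma)|\le\alpha,
\]
and so $\gamma'\ge e^{-\eta}\gamma$. For $j'\ne j$ we have $p'_{ij'}\le e^\eta\overline p_i<e^{-\eta}\gamma\le\gamma'$, so $i\in S'(\gamma')$. It follows that
\[
\alpha\,\omega_{ij}\ge(1-\lambda)e^{-\eta}\gamma>p_{ij}.
\]
This holds for both values of $j$, so $H_i$ is rejected.

Finally, $\delta L^2\to0$ implies $\eta\to0$. A sequence $\delta$ with $\rho=o(\delta)$ and $\delta=o(L^{-2})$ exists when $\rho L^2\to0$, that is, when $L^5=o(n)$. \qed

\subsection{Proof of Theorem \ref{opt}}\label{aopt}

\emph{Part (a).} For fixed $K$, condition (C1) holds uniformly over $\mathcal P$. The standard normal density is bounded and $g$ has finitely many jumps, so
\[
\Pr\{\tM_i\ne g(e_i)\}=O(\E|a_iX+b_i\xi|)=O(\rho).
\]
The pair $(g(e_i),g(e_l))$ is independent of $(X,\tY)$. Hence (C2) holds for every $\Sigma$, with a constant depending on $K$ and $A$.

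The function $G(s)=\E g(s+e_i)$ has a bounded second derivative, and $G'(0)=\E\{e_ig(e_i)\}$. Therefore
\[
\E(\tM_i\mid X,\xi)=G(0)+G'(0)(a_iX+b_i\xi)+O\{\rho^2(1+\xi^2)\}.
\]
The standard deviation of $\tM_i$ is that of $g(e_i)$ plus $O(\rho)$. In the notation of Section~\ref{astable}, it follows that
\[
\E\psi_{i1}=r_1a_i+O(\rho^2),\qquad\E\psi_{i2}=r_1r_2b_i+O(\rho^2),
\]
where $r_1$ is the correlation of $e_i$ with $g(e_i)$, and $r_2$ is that of $\xi$ with $\upsilon$. As $K\to\infty$, rounding converges to the identity in mean square, uniformly for $|\theta|\le A$. So $r_1$ and $r_2$ tend to one uniformly.

Choose positive $x'<x$ and $y'<y$ that still satisfy \eqref{region}. By \eqref{linear} and Chebyshev's inequality, $T_{ij}=\sqrt n\,\E\psi_{ij}+o_p(\sqrt L)$. Let $i$ satisfy the signal conditions, and let $K$ be large enough. By Lemma~\ref{tail}, with probability tending to one uniformly,
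\[
p_{i1}\le m^{-x'},\qquad p_{i2}\le m^{-y'} .
\]
On this event and that of Proposition~\ref{stable},
\[
R_{i2}(D_{i1})\le\#\{l:p_{l2}(D)\le e^{2\eta}m^{-y'}\}.
\]
At most $m^{\sigma_2}$ of the hypotheses $H_{l2}$ are false, and the $p$-values of the others are valid. By Markov's inequality, the right-hand side is at most $m^{\sigma_2}+Le^{2\eta}m^{1-y'}$ with probability at least $1-1/L$. This step needs no independence between rows. We conclude that
\[
\frac{p_{i1}}{\omega_{i1}}\le2h_m\,p_{i1}R_{i2}(D_{i1})\le2h_m\left(m^{\sigma_2-x'}+Le^{2\eta}m^{1-x'-y'}\right).
\]
The bound tends to zero, because $h_m\le1+L$ and $\eta=o(L)$. Exchanging the two columns gives the same conclusion for $p_{i2}/\omega_{i2}$. So $H_i$ is rejected with probability tending to one.

\emph{Part (b).} We use a truncated likelihood ratio, as in Ingster (1997). Take $\theta=0$ and $\Sigma=I$, so that $\xi=Y$ is observed. Put $a=\sqrt{2x}\,\rho$ and $b=\sqrt{2y}\,\rho$. We define an integer $s$, a number $z$ and a model $P_0$ according to the case.
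\begin{itemize}
\item If $x<\sigma_2$, take $s=\lfloor m^{\sigma_2}\rfloor$ and $z=x$. Under $P_0$ the first $s$ rows have effects $(0,b)$.
\item If $y<\sigma_1$, take $s=\lfloor m^{\sigma_1}\rfloor$ and $z=y$. Under $P_0$ the first $s$ rows have effects $(a,0)$.
\item If $x+y<1$, take $s=m$ and $z=x+y$. Under $P_0$ these rows have effects $(0,0)$.
\end{itemize}
All other rows have effects $(0,0)$, so every $H_l$ is true under $P_0$. For $i\le s$, let $P_i$ be obtained from $P_0$ by giving row $i$ the effects $(a,b)$. All these models belong to $\mathcal P$. Choose $\tau>z$ with $m^\tau/s\to0$.

Let $Q_i$ be the likelihood ratio of the data under $P_i$ against $P_0$. Condition on $(X_k,\xi_k)_{k\le n}$. Under $P_0$, the variables $Q_1,\ldots,Q_s$ are then i.i.d.\ with mean one. Under $P_i$, the variable $\log Q_i$ is $N(v/2,v)$, where $v$ is the sum over the $n$ observations of the squared change in the mean of $M_i$. In each of the three cases $v=2zL\{1+o_p(1)\}$ by the law of large numbers. Hence $P_i(Q_i>m^\tau)\to0$, and this probability does not depend on $i$.

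Put $\bar Q=s^{-1}\sum_{i\le s}Q_iI[Q_i\le m^\tau]$. Under $P_0$ its conditional mean is at most one, and its conditional variance is at most $m^\tau/s$. Let $\mathcal A$ be the event that some hypothesis is rejected, so that $P_0(\mathcal A)\le\alpha$. Then
\[
\frac1s\sum_{i\le s}P_i(H_i\text{ is rejected})\le\E_0(\bar Q\,I[\mathcal A])+o(1)\le\alpha+(m^\tau/s)^{1/2}+o(1).
\]
The worst-case power is at most the left-hand side, and the right-hand side tends to $\alpha$. \qed

\subsection{Details of Example 1}\label{aex}

With probability $1-O(1/m)$, the relative frequencies of every $(X,M_i,Y)$ are within $O(\rho)$ of their probabilities. Given $X$, both $M_i$ and $Y$ have mean zero, and their variances are $1/2$ and $1$. The calculation that gave \eqref{linear} shows that both $T_{i1}$ and $T_{i2}$ equal $\zeta_i+O(\rho\sqrt L)$, where
\[
\zeta_i=(2/n)^{1/2}\sum_kX_kM_{ik}=(2/n)^{1/2}\sum_kY_kM_{ik}=O(\sqrt L).
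\]
Lemma~\ref{tail} applies and gives $p_{ij}=m^{o(1)}\exp(-\zeta_i^2/2)$, uniformly in $i$ and $j$.

Given $(X_k,Y_k)_{k\le n}$, the $\zeta_i$ are i.i.d., and each is a scaled sum of $n/2+O(n\rho)$ random signs. By Cram\'er's theorem, the conditional probability that $\zeta_i^2\ge2tL$ is $m^{-t+o(1)}$ for each fixed $t\in(0,1)$. By Chebyshev's inequality, the number of such $i$ is $m^{1-t+o_p(1)}$. The same is then true of $|S(m^{-t})|$ and of $\#\{i:\overline p_i<m^{-t}\}$.

If $t>1/2$, it follows that $m^{-t}|S(m^{-t})|\to0$ in probability. So $\gamma\ge m^{-t}$ with probability tending to one, and Procedure~\ref{sm} rejects at least $m^{1-t+o_p(1)}$ hypotheses. Taking $t$ close to $1/2$ proves the claim. \qed

\end{document}
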